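# An exponential lower bound for optimal value formulas in interval quadratic programs with free variables

Claude

*Autonomous unpublished manuscript*

**Abstract** For an interval convex quadratic program with nonnegative variables and $k$ equations, Li, Xia and Li expressed the upper bound of the optimal values through $2^k$ convex quadratic programs. We ask how many programs are needed when $n$ of the variables are free. A formula is here a fixed list of convex quadratic programs, with the cost vector entering the primal objective or the dual constraints, such that for every cost vector one of them returns the upper bound. We prove that in the worst case the shortest formula has between $2^k\cdot1.002^{\lfloor n/30\rfloor}$ and $2^{k+n}$ programs. The lower bound uses no complexity assumption and allows programs of any size. In contrast, $2^k$ semidefinite programs always suffice.

**Keywords:** Quadratic programming; Interval matrix; Optimal value range; Extended formulation; Reflection group

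**Mathematics Subject Classification (2020)** 90C20; 90C31; 65G40

## 1 Introduction

When the coefficients of an optimization model are known only up to intervals, its optimal value is known only up to a range. The endpoints of this range have been studied for linear programs [1, 2] and for interval convex quadratic programs (IvQP) [3, 4]. For nonnegative variables and $k$ equations, Hladík [4] obtained the upper endpoint from $2^k$ dual programs, provided that the duality gap is zero. Li, Xia and Li [5] obtained it from $2^k$ primal programs with no condition on the gap. In particular, one program is enough when there are no equations. Hladík [6] then treated IvQP in general form, including free variables, by formulas of exponential size. To our knowledge, no lower bound on the number of programs in such formulas has been published.

We determine, up to a constant factor in the exponent, what it costs to remove the sign restriction from [5]. If the Hessian is known exactly, free variables cost nothing. If it is an interval matrix, $n$ free variables can multiply the number of programs by $2^{\Theta(n)}$, and the factor $2^k$ remains necessary as well. This holds for every formula that selects its answer from a list of convex quadratic programs (Definition 2.1). The reason is geometric and does not involve NP-hardness: for $k=0$ the same value is given by one small semidefinite program.

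Our notion of a formula follows the theory of extended formulations [7], and the result is close in spirit to Fawzi's separation of semidefinite from second-order cone representations [8]. Value functions of a single quadratic program are studied in [9, Example 11.18] and [10]. The proof borrows two classical ideas: free groups of isometries, as used by Hausdorff [11], and the mass transport bound on finite clusters from percolation theory [12, 13]. Its main new step is an interval matrix whose worst-case minimizers are linked to one another by such a group.

## 2 Preliminaries

We use the notation of [1, 5]. An interval matrix $\mathbf A=[\underline A,\overline A]$ has center $A_c$ and radius $A_\Delta$, and likewise for vectors. We write $T_y=\operatorname{diag}(y)$. The vector of ones is $e$, the unit vectors are $e_j$, and $\|\cdot\|$ is the Euclidean or spectral norm.

Consider the IvQP

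$$\operatorname{Min}\{\tfrac12x^T\mathbf Qx+c^Tx\mid \mathbf Ax\le\mathbf b,\ \mathbf Bx=\mathbf d,\ x_i\ge0\ \text{for } i>n\},\tag{1}$$

where $\mathbf B$ has $k$ rows and the first $n$ variables are free. The case treated in [5] is $n=0$. Members of $\mathbf Q$ are taken to be symmetric and, as in [5], all of them are assumed positive semidefinite. A *scenario* is a choice of data from the intervals. The supremum of the optimal values of all scenarios is denoted by $\overline f(c)$. We keep $c$ real, since a formula for interval costs must in particular hold for real costs.

Put

$$\phi(x)=\max_{Q\in\mathbf Q}\tfrac12x^TQx=\tfrac12x^TQ_cx+\tfrac12|x|^TQ_\Delta|x|.$$

A matrix $Q\in\mathbf Q$ attaining this maximum is *active* at $x$.

**Definition 2.1.** A *program* is a function of $c$ of one of the forms

$$F(c)=\inf\{\tfrac12\|Lw\|^2+(Ec+p)^Tw+p_0\mid w\in\Pi\},\tag{2}$$

$$F(c)=\sup\{-\tfrac12\|Lw\|^2-p^Tw-p_0\mid (c,w)\in\Pi\},\tag{3}$$

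where $\Pi$ is a polyhedron and $L,E,p,p_0,\Pi$ do not depend on $c$. Its *size* is the number of inequalities describing $\Pi$; equations are not counted. A *formula of length $N$* for (1) is a list of programs $F_1,\dots,F_N$ such that

$$\overline f(c)\in\{F_1(c),\dots,F_N(c)\}\quad\text{for every }c.$$

The programs may have any number of variables, and their data may depend on $\mathbf Q,\mathbf A,\mathbf B,\mathbf b,\mathbf d$ in any way. Maxima, minima and nested combinations of them are all covered. The formula of [5] consists of programs (2), and that of [4] of programs (3).

We use two known results.

**Theorem 2.1.** ([14, 15]) *A feasible convex quadratic program has the same optimal value as its Dorn dual. If this value is finite, it is attained, and the optimal solutions are exactly the Karush–Kuhn–Tucker points.*

If $\Pi=\{w\mid Jw\le h,\ J'w=h'\}$ is nonempty, then (2) therefore equals

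$$\sup\{-\tfrac12\|Lw\|^2-h^T\lambda-h'^T\lambda'+p_0\mid L^TLw+J^T\lambda+J'^T\lambda'+Ec+p=0,\ \lambda\ge0\}.$$

This is a program (3) of the same size. If $\Pi$ is empty, (2) has no finite value. Our lower bounds use only costs at which $\overline f$ is finite, so in their proofs we may assume that all programs have the form (3).

For $y\in\{\pm1\}^k$ let $B_y=B_c-T_yB_\Delta$ and $d_y=d_c+T_yd_\Delta$, and define

$$X_y=\{x^+-x^-\mid \overline Ax^+-\underline Ax^-\le\underline b,\ B_yx^+-B_{-y}x^-=d_y,\ x^\pm\ge0,\ x^-_i=0\text{ for }i>n\}.$$

**Theorem 2.2.** ([16]) *A polyhedron meets the feasible set of every scenario of (1) if and only if it meets every $X_y$.*

This is the strong solvability criterion quoted as Theorem 2.4 in [5], with the inequalities of the polyhedron appended as real constraints.

## 3 Bounding the length of a formula from below

**Theorem 3.1.** *There is a $30\times30$ interval matrix $\mathbf Q_1$ with rational endpoints and positive semidefinite members that has the following property. Let $k,m\ge0$, let $\mathbf Q_m$ be block diagonal with $m$ blocks $\mathbf Q_1$, and let $\mathbf d=[0,e]\subset\mathbb R^k$. Consider*

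$$\operatorname{Min}\{\tfrac12x^T(\mathbf Q_m+\varepsilon I)x+\tfrac12\|\zeta\|^2+c^Tx+\gamma^T\zeta\mid \zeta=\mathbf d,\ \zeta\ge0\},\tag{4}$$

*with free $x\in\mathbb R^{30m}$ and cost vector $(c,\gamma)$.*

*(i) If $\varepsilon=0$, every formula for (4) has length at least $2^k\cdot1.002^m$.*

*(ii) For every $M$ there is $\varepsilon_0=\varepsilon_0(m,M)>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, the same bound holds for every formula whose programs have size at most $M$.*

The proof uses four propositions. The first two show that a single program can account for only finitely many minimizers in any chain of minimizers linked by common costs. The third constructs a matrix for which these chains branch like a tree. The fourth shows that finite parts of such trees occupy an exponentially small share of the $m$-fold product.

**Proposition 3.1.** *Let $F$ be a program (3) of size at most $M$, and let $G=-F$. The set where $G$ is finite is a union of at most $2^M$ polyhedra, called pieces, on each of which $G$ is a polynomial of degree at most two.*

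*Moreover, there is a vector function $v$ on this set with the following property. Let $P,P'$ be pieces with nonempty interiors and polynomials $q,q'$. Let $c\in P$, $c'\in P'$, $x=\nabla q(c)$ and $x'=\nabla q'(c')$. Then*

$$\|v(c)-v(c')\|^2\le(x-x')^T(c-c'),\tag{5}$$

*and, if $P=P'$,*

$$\|x-x'\|^2\le\|\nabla^2q\|\,\|v(c)-v(c')\|^2.\tag{6}$$

Proof: The function $G(c)=\inf\{\frac12\|Lw\|^2+p^Tw+p_0\mid(c,w)\in\Pi\}$ is convex. If $w,w'$ are optimal at $c,c'$ and $0<\theta<1$, their convex combination gives

$$G(c+\theta(c'-c))\le(1-\theta)G(c)+\theta G(c')-\tfrac12\theta(1-\theta)\|Lw-Lw'\|^2.\tag{7}$$

Taking $c'=c$, we see that $v(c)=Lw$ does not depend on the optimal $w$ chosen. Hence neither does $\ell(c)=p^Tw+p_0$.

Fix a subset of the inequalities. Consider the triples $(c,w,\lambda)$ that satisfy the Karush–Kuhn–Tucker conditions with these inequalities tight and the multipliers of the other inequalities zero. They form a polyhedron, and we take its projection onto $c$ as a piece. By Theorem 2.1 the pieces cover the set where $G$ is finite.

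The graph of $(v,\ell)$ over a piece is a linear image of that polyhedron, up to a translation, so it is convex. Thus $v$ and $\ell$ are affine on the piece, and $G=\frac12\|v\|^2+\ell$ is quadratic there. If $V$ is the linear part of $v$ on $P=P'$, then $\nabla^2q=V^TV$ and $x-x'=V^T(v(c)-v(c'))$. This gives (6).

The gradient of $q$ is a subgradient of $G$ at interior points of $P$, and by continuity at all points of $P$. So the left side of (7) is at least $G(c)+\theta x^T(c'-c)$. Dividing by $\theta$ and letting $\theta\to0$, we get

$$\tfrac12\|v(c)-v(c')\|^2\le G(c')-G(c)-x^T(c'-c).$$

Adding the inequality with the two points interchanged gives (5). $\square$

Call $\mathbf Q$ *paired* if the indices are split into pairs $\{i,i'\}$ and the entries with positive radius are exactly the entries $Q_{ii'}$. In a matrix active at $x$, the entry $Q_{ii'}$ is a prescribed endpoint if $x_ix_{i'}\ne0$, and is arbitrary otherwise. So all matrices active at $x$ have the same principal submatrix $H$ on the support $S$ of $x$.

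We call $(x,c)$ a *regular pair* if

- no two partners $x_i,x_{i'}$ are both zero,
- $H$ is positive definite, and
- $c=Qx$ for some $Q$ active at $x$.

**Proposition 3.2.** *Let $\mathbf Q$ be paired, let (1) have no constraints, and let $(x,c)$ be a regular pair. Then $c$ lies in the closure of an open set on which $-\overline f$ equals the polynomial $q(\tilde c)=\frac12\tilde c_S^TH^{-1}\tilde c_S$. Moreover, $\nabla q(c)=x$.*

Proof: Let $\tilde x$ have the same zeros and signs as $x$, let $\tilde Q$ be active at $\tilde x$, and put $\tilde c=\tilde Q\tilde x$. For the cost $\tilde c$, the scenario $\tilde Q$ has the minimizer $-\tilde x$, and no scenario has a larger objective value at this point. Hence $-\overline f(\tilde c)=\frac12\tilde x^T\tilde Q\tilde x$. Since $\tilde c_S=H\tilde x_S$, this equals $q(\tilde c)$, and $\nabla q(\tilde c)=\tilde x$.

Let $\Omega$ consist of those $\tilde c$ for which all the arbitrary entries of $\tilde Q$ are interior to their intervals. Clearly $c$ lies in the closure of $\Omega$. For $i\notin S$, the coordinate $\tilde c_i$ is a fixed linear function of $\tilde x_S$ plus $\tilde Q_{ii'}\tilde x_{i'}$, where $\tilde x_{i'}\neq0$. So from any vector near $\tilde c$ we can solve continuously, first for $\tilde x_S$ and then for the arbitrary entries. Thus $\Omega$ is open. $\square$

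For an integer $\Lambda\ge10^6$ and $j=1,2,3$, define a linear involution $R_j$ of $\mathbb R^3$ by

$$(R_j\xi)_j=-\xi_j,\qquad (R_j\xi)_l=\xi_l+\xi_j/\Lambda\quad(l\ne j).$$

Let

$$U=\{\xi\in\mathbb R^3\mid 1\le|\xi_l|\le2,\ l=1,2,3\},\qquad U_j=U\cap R_jU.$$

**Proposition 3.3.** *For every sufficiently large integer $\Lambda$ there are a paired $30\times30$ interval matrix $\mathbf Q_1$, with rational endpoints and positive semidefinite members, and piecewise affine maps $x:U\to\mathbb R^{30}$ and $\hat x_j,c_j:U_j\to\mathbb R^{30}$, such that:*

*(a) $(x(\xi),c_j(\xi))$ and $(\hat x_j(\xi),c_j(\xi))$ are regular pairs for $\xi\in U_j$;*

*(b) $\hat x_j(\xi)=\hat x_j(R_j\xi)$, and apart from this identity all the points $x(\xi)$ and $\hat x_j(\xi)$ are distinct.*

Proof: (i) *An auxiliary quadratic form.* Let $\mathcal E$ be the set of the 12 vectors $a\in\{0,\pm1\}^3$ with exactly one zero coordinate, and let $j(a)$ be its position. Index the coordinates of $\mathbb R^{15}$ by $\{1,2,3\}\cup\mathcal E$. For $a\in\mathcal E$ define $t^a\in\mathbb R^{15}$ by

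$$t^a_{j(a)}=4,\qquad t^a_l=a_l\ \ (l\in\{1,2,3\},\ l\ne j(a)),\qquad t^a_a=-1,\qquad t^a_{a'}=1\ \ (a'\in\mathcal E,\ a'\ne a).$$

Say that $s\in\{\pm1\}^{15}$ has *type $a$* if $s_a=-1$ and all its other entries, except possibly $s_{j(a)}$, equal $1$.

For $t,\omega\in\mathbb R^{15}$ put

$$\beta_l=t_l-\omega_l\ \ (l=1,2,3),\qquad \tau_a=\tfrac12(\omega_a-t_a)\ \ (a\in\mathcal E),\qquad\sigma=\sum_{a}\tau_a,$$

and define

$$\Psi_0=\sum_{a}(\omega_a-\sigma)^2+\sum_{l=1}^3\Big(t_l-\sum_a\tau_at^a_l\Big)^2,$$

$$\Psi_1=\beta_1\beta_2+\beta_1\beta_3+\beta_2\beta_3+10\sum_a\tau_a\,a^T\beta .$$

We claim that, for a large integer $\Gamma$, the form $\Psi=\Gamma\Psi_0+\Psi_1$ has the following property:

> $(*)$ For every $s\in\{\pm1\}^{15}$ the form $t\mapsto\Psi(t,T_st)$ is positive semidefinite. If $s$ has type $a$, its kernel is $\mathbb Rt^a$.

Fix $s$ and substitute $\omega=T_st$. Then $\tau_a=0$ if $s_a=1$, and $\tau_a=\omega_a$ if $s_a=-1$. Let $\nu$ be the number of $a\in\mathcal E$ with $s_a=-1$. At a zero of $\Psi_0$ all $\omega_a$ equal $\sigma$, so $\sigma=\nu\sigma$; and $\sigma=0$ forces $t=0$. Hence $\Psi_0$ is positive definite if $\nu\ne1$. If $\nu=1$ and $s_a=-1$, its kernel is $\mathbb Rt^a$.

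In the latter case let $j=j(a)$, and let $l,l'$ be the other two indices in $\{1,2,3\}$. If $s$ has type $a$, then $\beta_l$, $\beta_{l'}$ and all $\tau_{a'}$ with $a'\ne a$ vanish identically. Since $a_j=0$, so does $\Psi_1$.

If $s$ does not have type $a$, evaluate at $t=t^a$. Then $\tau_a=1$, $\beta_j\in\{0,8\}$, $\beta_l\in\{0,2a_l\}$ and $\beta_{l'}\in\{0,2a_{l'}\}$, and $\lambda=|\beta_l|+|\beta_{l'}|$ is positive. Therefore

$$\Psi_1\ge-8\lambda-\lambda+10\lambda>0.$$

So for each $s$, the form $\Psi_1$ either vanishes identically or is positive on the nonzero vectors in the kernel of $\Psi_0$. In the second case, compactness of the unit sphere shows that $\Gamma\Psi_0+\Psi_1$ is positive definite for all large $\Gamma$. There are finitely many $s$, so $(*)$ follows. We fix such a $\Gamma\ge1$.

(ii) *The interval matrix.* Write $\Psi=t^TC_1t+2\omega^TC_2t+\omega^TC_3\omega$ with $C_1,C_3$ symmetric. Put $W=\Lambda I-C_3$, which is positive definite for large $\Lambda$. Since $\Psi_0$ does not involve $\omega_1,\omega_2,\omega_3$, we have

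$$W_{jj}=\Lambda,\qquad W_{jl}=-\tfrac12\qquad(j,l\in\{1,2,3\},\ j\ne l).\tag{8}$$

For $x=(u,t)\in\mathbb R^{15}\times\mathbb R^{15}$ and $s\in[-1,1]^{15}$, define the symmetric matrix $Q(s)$ by

$$x^TQ(s)x=(u-C_2t)^TW^{-1}(u-C_2t)+t^T(C_1+\Lambda I)t+2u^TT_st .$$

These matrices form a paired rational interval matrix $\mathbf Q_1$, in which $u_i$ is the partner of $t_i$.

Let $s\in\{\pm1\}^{15}$, $\omega=T_st$ and $r=u-C_2t+W\omega$. Expanding and using $\|\omega\|=\|t\|$, we obtain

$$x^TQ(s)x=r^TW^{-1}r+\Psi(t,\omega).$$

By $(*)$ all vertex matrices of $\mathbf Q_1$, and hence all its members, are positive semidefinite. If $s$ has type $a$, the kernel of $Q(s)$ is spanned by

$$h^s=(C_2t^a-W\omega^s,\ t^a),\qquad\text{where }\omega^s=T_st^a.$$

The $u$-part of $h^s$ is $-\Lambda\omega^s+\frac12\nabla_\omega\Psi(t^a,\omega^s)$, and the second term does not depend on $\Lambda$. For $j=j(a)$, the form $\Psi$ is affine in $\omega_j$. With the other coordinates fixed at those of $(t^a,\omega^s)$, it vanishes at both $\omega_j=4$ and $\omega_j=-4$. So the $u_j$-coordinate of $h^s$ is exactly $-4\Lambda s_j$.

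(iii) *The points.* Let $u^0=(0,0,0,1,\dots,1)$. For $\xi\in U$, let $u(\xi)$ be the unique point of $u^0+\operatorname{span}\{We_1,We_2,We_3\}$ whose first three coordinates are $\xi$. Its other coordinates are $1+O(1/\Lambda)$, uniformly on $U$. By (8),

$$u(R_j\xi)=u(\xi)-\frac{2\xi_j}{\Lambda}We_j\qquad(\xi\in U_j).\tag{9}$$

Put $x(\xi)=(u(\xi),0)$. For $\xi\in U_j$, let $a$ be the sign vector of $\xi$ with its $j$th entry replaced by zero. Let $s$ be the vector of type $a$ with $s_j=\operatorname{sgn}\xi_j$. Define

$$\theta=\frac{|\xi_j|}{4\Lambda},\qquad \hat x_j(\xi)=x(\xi)+\theta h^s,\qquad c_j(\xi)=Q(s)x(\xi)=Q(s)\hat x_j(\xi).$$

At $x(\xi)$ all $u$-coordinates are nonzero, every member of $\mathbf Q_1$ is active, and $H=W^{-1}$. So the first pair in (a) is regular.

At $\hat x_j(\xi)=(u,t)$ we have $u_j=0$ and $t=\theta t^a$. For each of the 14 indices $i\ne j$, the number $\omega^s_i=\pm1$ is the sign of $u(\xi)_i$, and

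$$\omega_i^su_i\ge1-\tfrac14|\xi_j|-O(1/\Lambda)>0.$$

Thus $s_iu_it_i=\theta\omega^s_iu_i>0$, so $Q(s)$ is active and $u_j$ is the only zero coordinate. The kernel vector $h^s$ has a nonzero $u_j$-coordinate, so $H$ is positive definite. This proves (a).

Replacing $\xi$ by $R_j\xi$ keeps $a$ and $\theta$ and reverses $s_j$. The $u$-part of $\theta h^s$ then increases by $8\theta s_jWe_j=(2\xi_j/\Lambda)We_j$. Together with (9), this gives $\hat x_j(R_j\xi)=\hat x_j(\xi)$.

Finally, $x(\xi)$ determines $\xi$ and has $t=0$. The $t$-part of $\hat x_j(\xi)$ is nonzero and determines $a$ and $\theta$. Subtracting $\theta h^s$ for the two vectors $s$ of type $a$ then recovers $x(\xi)$ and $x(R_j\xi)$. This proves (b). $\square$

We now fix $\Lambda\ge10^6$ as in Proposition 3.3, and describe how these points are linked.

Write $R_j=(I-2e_je_j^T)+\Lambda^{-1}(e-e_j)e_j^T$. Consider a product $R_{j_r}\cdots R_{j_1}$ with $r\ge1$ and with neighboring indices distinct. It is a polynomial in $\Lambda^{-1}$ with integer matrix coefficients and leading term $\Lambda^{-r}(e-e_{j_r})e_{j_1}^T$. So one of its entries is not an integer, and it is not the identity. Hence the group $\mathcal G$ generated by the $R_j$ is the free product of three groups of order two. It preserves Lebesgue measure.

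The points fixed by some element of $\mathcal G\setminus\{I\}$ form an invariant null set. We delete this set from $\mathbb R^3$, $U$ and $U_j$, and define a graph on what remains.

- The *point vertices* are the points $\xi$ and the sets $\{\xi,R_j\xi\}$.
- The *cost vertices* are the pairs $(\xi,j)$.
- The edge $(\xi,j,0)$ joins $(\xi,j)$ to $\xi$, and the edge $(\xi,j,1)$ joins $(\xi,j)$ to $\{\xi,R_j\xi\}$.

Every component is the infinite 3-regular tree with each edge subdivided into four.

A *flag* is an $m$-tuple of edges. Its *point end* and *cost end* are the corresponding $m$-tuples of vertices. Two flags are *adjacent* if they have the same point end or the same cost end. The *clusters* of a set of flags are its connected components under adjacency.

Flags carry the measure $\mu$, the product of Lebesgue and counting measures. Let $\mathcal F$ be the set of flags in which every edge $(\xi,j,\cdot)$ has $\xi\in U_j$. Since $\operatorname{vol}U=8$ and $\operatorname{vol}U_j\ge8(1-2/\Lambda)^2$, for $m\geq1$ we have

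$$\mu(\mathcal F)>(48\cdot0.999996)^m=(48\cdot0.998\cdot1.002)^m.\tag{10}$$

**Proposition 3.4.** *If all clusters of a Borel set $Z\subseteq\mathcal F$ are finite, then $\mu(Z)\le(48\cdot0.998)^m$.*

Proof: Put $\rho=0.998$. In each component of the graph choose an infinite ray. Orient the ray away from its starting point and all other edges towards the ray, so that every vertex has exactly one outgoing edge. Along each subdivided edge, give the four edges, in order, the weights $1.08,\,1.07,\,1.06,\,1.05$ at their tails and the reciprocal weights at their heads.

At a vertex of degree three the weights sum to $1.08+2/1.05<3\rho$. At a vertex of degree two they sum to at most $1/1.08+1.07<2\rho$.

For a flag, let $w^p$ be the product of the weights at its point end, and $w^c$ the product at its cost end. Then $w^pw^c=1$, so $w^p+w^c\ge2$. For a finite set $K$ of flags, let $K^p$ be the set of all flags sharing a point end with a member of $K$. Define $K^c$ in the same way for cost ends. Summing the weights one end at a time gives

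$$2|K|\le\sum_{K^p}w^p+\sum_{K^c}w^c\le\rho^m\big(|K^p|+|K^c|\big).\tag{11}$$

Write $\alpha\approx\alpha'$ if the $\xi$-parts of the two flags lie in the same orbit of $\mathcal G^m$. This group acts freely and preserves measure. Changing variables term by term, we get, for every Borel function $\Theta\ge0$,

$$\int\sum_{\alpha'\approx\alpha}\Theta(\alpha,\alpha')\,d\mu(\alpha)=\int\sum_{\alpha\approx\alpha'}\Theta(\alpha,\alpha')\,d\mu(\alpha').\tag{12}$$

For $\alpha$ in a cluster $K$ of $Z$, take

$$\Theta(\alpha,\alpha')=\frac{\mathbf 1_{K^p}(\alpha')+\mathbf 1_{K^c}(\alpha')}{|K|},$$

and take $\Theta=0$ for $\alpha\notin Z$. By (11), the left side of (12) is at least $2\rho^{-m}\mu(Z)$.

Distinct clusters have disjoint sets $K^p$ and disjoint sets $K^c$, so the integrand on the right is at most $2$. It vanishes unless all the $\xi$-parts of $\alpha'$ lie in $U$, and such flags have measure $48^m$. The assertion follows. $\square$

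**Proof of Theorem 3.1:** Part (i) follows from (ii) by taking $M$ to be the largest size in the formula. We prove (ii) in three steps. For $m=0$ there is one flag, the empty tuple, and Step 3 is not needed.

*Step 1: assigning programs to flags.* To an edge $(\xi,j,0)$ associate the pair $(x(\xi),c_j(\xi))$, and to $(\xi,j,1)$ the pair $(\hat x_j(\xi),c_j(\xi))$. By concatenation, each $\alpha\in\mathcal F$ gives a regular pair $(x_\alpha,c_\alpha)$ for $\mathbf Q_m$. The vector $c_\alpha$ depends only on the cost end. By Proposition 3.3(b), $x_\alpha=x_{\alpha'}$ holds exactly when the point ends agree.

These vectors are bounded. Let $\Delta$ bound all the distances $\|x_\alpha-x_{\alpha'}\|$. Only finitely many submatrices $H$ occur, so we may choose $\kappa$ with $\|H^{-1}\|\le\kappa^2$ for all of them.

Let $0\le\varepsilon\le1$. Then $(x_\alpha,c_\alpha+\varepsilon x_\alpha)$ is a regular pair for $\mathbf Q_m+\varepsilon I$. The variables $\zeta$ contribute $\sum_i\max\{0,\gamma_i+\frac12\}$ to $\overline f$. For $y\in\{\pm1\}^k$ and a constant $R\ge1$ to be chosen in Step 2, consider the cost vector

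$$c_{\alpha,y}=(c_\alpha+\varepsilon x_\alpha,\ Ry).$$

By Proposition 3.2, it lies in the closure of an open set on which $-\overline f$ is a quadratic polynomial $q$, with

$$\nabla q(c_{\alpha,y})=(x_\alpha,-d_y),\qquad\|\nabla^2q\|\le\kappa^2.$$

Here $d_y=(e+y)/2$.

Take any formula whose programs have size at most $M$. We claim that one of its programs $F$ has a piece with nonempty interior that contains $c_{\alpha,y}$ and on which $-F=q$. Indeed, the pieces that do not contain $c_{\alpha,y}$ miss a neighborhood of it. On a piece with empty interior, or with a different polynomial, the equality $-F=q$ holds only on a null set. Finitely many null sets cannot cover a nonempty open set.

Assign to $(\alpha,y)$ the first such program and piece in a fixed ordering. This assignment is Borel.

*Step 2: different $y$ need different programs.* Suppose that $(\alpha,y)$ and $(\alpha',y')$ are assigned the same program, with $y\ne y'$. By (5),

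$$0\le(x_\alpha-x_{\alpha'})^T(c_\alpha-c_{\alpha'})+\varepsilon\|x_\alpha-x_{\alpha'}\|^2-\tfrac R2\|y-y'\|^2 .$$

The first two terms are bounded independently of $R$. We choose $R$ so large that this inequality cannot hold.

*Step 3: each $y$ needs $1.002^m$ programs.* Put $D=3^m2^M$. From any $\alpha\in\mathcal F$, only finitely many flags can be reached by at most $D$ adjacency steps within $\mathcal F$. For $\delta>0$, let $\mathcal F_\delta$ be the set of $\alpha\in\mathcal F$ such that every flag $\alpha'$ so reached has either $x_{\alpha'}=x_\alpha$ or $\|x_{\alpha'}-x_\alpha\|\ge\delta$.

These sets increase to $\mathcal F$ as $\delta\downarrow0$. By (10) we can fix $\delta$ with

$$\mu(\mathcal F_\delta)\ge(48\cdot0.998\cdot1.002)^m.\tag{13}$$

Choose $\varepsilon_0\in(0,1]$ with $\kappa D\Delta\sqrt{\varepsilon_0}<\delta$. It depends only on $m$ and $M$. Let $\varepsilon\le\varepsilon_0$.

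Fix $y$ and a program, and let $v$ be its function from Proposition 3.1. Let $Z$ be the set of $\alpha\in\mathcal F_\delta$ for which $(\alpha,y)$ is assigned this program. Adjacent flags have $x_\alpha=x_{\alpha'}$ or $c_\alpha=c_{\alpha'}$. So for adjacent $\alpha,\alpha'\in Z$, inequality (5) gives

$$\|v(c_{\alpha,y})-v(c_{\alpha',y})\|\le\Delta\sqrt\varepsilon.\tag{14}$$

Suppose that $Z$ contains a connected set of $D+1$ flags. At most $3^m$ flags share a point end, so this set has more than $2^M$ point ends. Hence two of its flags $\alpha,\alpha'$ have different point ends and are assigned the same piece. They are joined by at most $D$ steps, so (6) and (14) give

$$0<\|x_\alpha-x_{\alpha'}\|\le\kappa D\Delta\sqrt\varepsilon<\delta.$$

This contradicts $\alpha\in\mathcal F_\delta$. Thus all clusters of $Z$ are finite, and $\mu(Z)\le(48\cdot0.998)^m$ by Proposition 3.4.

By (13), at least $1.002^m$ programs are used for each $y$. Step 2 now gives the bound $2^k\cdot1.002^m$. $\square$

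The cases $m=0$ and $k=0$ give two corollaries.

**Corollary 3.1.** *For IvQP with nonnegative variables and $k$ equations, the length $2^k$ of the formula in [5] is the least possible in the worst case.*

**Corollary 3.2.** *For unconstrained IvQP with $30m$ free variables, a formula needs at least $1.002^m$ programs in the worst case. This remains true for interval matrices with only positive definite members, provided that the sizes of the programs are bounded by some function of the dimension.*

## 4 Relations with formulas for the upper bound

We now show that the exponent in Theorem 3.1 has the right order. Formulas of exponential size for the general form are due to Hladík [6]. We include a short derivation of a version that fits Definition 2.1.

**Theorem 4.1.** *For the IvQP (1) we have*

$$\overline f(c)=\max_{y\in\{\pm1\}^k}\ \inf\{\phi(x)+c^Tx\mid x\in X_y\}.\tag{15}$$

Proof: Fix $Q\in\mathbf Q$ and put $\psi(x)=\frac12x^TQx+c^Tx$. Let $f_1$ be the supremum of the optimal values of the scenarios with this $Q$, and let $f_2=\max_y\inf_{X_y}\psi$.

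(i) Suppose that $f_2<r$. Choose $x_y\in X_y$ with $\psi(x_y)<r$ for each $y$. By Theorem 2.2, the convex hull of these points meets the feasible set of every scenario. Since $\psi$ is convex, $f_1\le r$. Hence $f_1\le f_2$.

(ii) If $f_2=\infty$, then some $X_y$ is empty, so some scenario is infeasible and $f_1=\infty$. If $f_2$ is finite, it is attained at a minimizer $x^*$ of $\psi$ on some $X_y$. For $\eta>0$, the polyhedron

$$\{x\mid\nabla\psi(x^*)^T(x-x^*)\le-\eta\}$$

misses $X_y$. By Theorem 2.2 it misses the feasible set of some scenario, and on that set $\psi\ge f_2-\eta$. Hence $f_1\ge f_2$.

Finally, take the supremum over $Q$. The set $\mathbf Q$ is compact and convex, and $\psi$ is affine in $Q$ and convex in $x$. So the minimax theorem [17] lets us interchange this supremum with the infimum over each nonempty $X_y$. $\square$

On the orthant $T_zx\ge0$, the function $\phi$ is the convex quadratic $\frac12x^T(Q_c+T_zQ_\Delta T_z)x$. Each infimum in (15) is therefore the minimum of $2^n$ programs (2), one for each sign pattern of the free variables.

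**Corollary 4.1.** *Among all IvQP (1) with $k$ equations and $n$ free variables, the largest length of a shortest formula lies between $2^k\cdot1.002^{\lfloor n/30\rfloor}$ and $2^{k+n}$.*

When $n$ is not a multiple of 30, add to (4) free variables with objective $\frac12x_i^2$. Setting their costs to zero turns a formula for the larger problem into one for (4).

Semidefinite programs behave differently. By a lifting familiar from worst-case risk analysis [18], each infimum in (15) equals

$$\inf\{\tfrac12\langle Q_c,Y\rangle+\tfrac12\langle Q_\Delta,|Y|\rangle+c^Tx\mid x\in X_y,\ Y\succeq xx^T\}.$$

Indeed, the first two terms equal $\frac12\max_{Q\in\mathbf Q}\langle Q,Y\rangle$, which is smallest at $Y=xx^T$ because every $Q$ is positive semidefinite. So $2^k$ semidefinite programs of polynomial size always suffice.

Quadratic programs achieve the same count when the uncertainty is limited. Case (ii) below is a direct consequence of the matrix cube theorem of Ben-Tal and Nemirovski [19].

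**Proposition 4.1.** *The IvQP (1) has a formula of length $2^k$ if*

*(i) at most one entry of $Q_\Delta$ above the diagonal is nonzero, or*

*(ii) all members of $[Q_c-\frac\pi2Q_\Delta,\ Q_c+\frac\pi2Q_\Delta]$ are positive semidefinite.*

Proof: Let $Q_0$ be $Q_c$ with its diagonal replaced by that of $\overline Q$. For $i<j$ with $r_{ij}=(Q_\Delta)_{ij}>0$, put $E_{ij}=r_{ij}(e_ie_j^T+e_je_i^T)$. There are matrices $Y_{ij}\succeq\pm E_{ij}$ with $\sum Y_{ij}\preceq Q_0$. In case (i) take $Y_{ij}=Q_0$. In case (ii) use the theorem of [19]: for perturbations $E_{ij}$ of rank at most two, such matrices exist whenever $Q_0+\sum s_{ij}E_{ij}\succeq0$ for all $|s_{ij}|\le\pi/2$.

Minimizing $x^TY_{ij}x$ over the coordinates other than $x_i,x_j$ leaves a form

$$p_1x_i^2+2p_2x_ix_j+p_3x_j^2\ge2r_{ij}|x_ix_j|.$$

Hence $\sqrt{p_1p_3}\ge|p_2|+r_{ij}$. With $\lambda_{ij}=(p_1/p_3)^{1/4}$, it follows that $x^TY_{ij}x\ge r_{ij}(\lambda_{ij}^2x_i^2+\lambda_{ij}^{-2}x_j^2)$. Thus, for some $Q'\succeq0$,

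$$2\phi(x)=x^TQ'x+\sum r_{ij}\big(\lambda_{ij}|x_i|+\lambda_{ij}^{-1}|x_j|\big)^2.$$

Replacing $|x|$ by a new vector $w\ge\pm x$ turns each infimum in (15) into one program (2). $\square$

## 5 Illustrative examples and Remarks

Both examples have free variables and no constraints.

**Example 1** Let

$$\mathbf Q=\begin{pmatrix}1&[-1,1]\\ [-1,1]&1\end{pmatrix},\qquad c=(1,r)^T,\quad|r|<1.$$

The scenario with off-diagonal entry $s$ has the value $-\frac12-\frac{(r-s)^2}{2(1-s^2)}$ for $|s|<1$, and $-\infty$ for $s=\pm1$. The only worst scenario is $s=r$, so no finite list of scenarios gives $\overline f$. Nevertheless, for every $c$,

$$\overline f(c)=\min\{\tfrac12(w_1+w_2)^2+c^Tx\mid-w\le x\le w\}.$$

This is why Definition 2.1 admits programs that are not scenarios.

**Example 2** Proposition 4.1(i) fails with two uncertain entries above the diagonal. Let $\mathbf Q$ consist of the matrices

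$$Q(s,t)=\begin{pmatrix}13&s&5&5\\ s&13&5&-5\\ 5&5&13&t\\ 5&-5&t&13\end{pmatrix},\qquad s,t\in[-7,7].$$

We show that there is no formula of length one.

The orthogonal map $Ox=(x_4,x_3,x_1,-x_2)$ satisfies $O^TQ(s,t)O=Q(-t,s)$ and $O^8=I$. The matrix $Q(7,7)$ has the eigenvalues $0$, $26$ and $13\pm\sqrt{29}$, with kernel vector $(2,-3,2,-3)$. So all members are positive semidefinite, and all $3\times3$ principal submatrices of the four vertex matrices are positive definite.

For $(p,q,r)$ near $(4,4,5)$, consider the points

$$\begin{aligned}
x^0&=(p,\ q,\ r,\ 0),\\
x^1&=x^0-\tfrac p2(2,-3,2,-3)=(0,\ q+\tfrac32p,\ r-p,\ \tfrac32p),\\
x^2&=x^1-\tfrac{3p}4(2,3,-3,2)=(-\tfrac32p,\ q-\tfrac34p,\ r+\tfrac54p,\ 0),\\
x^3&=x^2+\tfrac p2(3,2,-3,-2)=O\,(r-\tfrac14p,\ p,\ q+\tfrac14p,\ 0).
\end{aligned}$$

The three steps lie in the kernels of $Q(7,7)$, $Q(-7,7)$ and $Q(-7,-7)$, respectively. Each of these matrices is active at both ends of its step. So consecutive points form regular pairs with a common cost vector.

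The linear map $(p,q,r)\mapsto(r-\frac14p,\ p,\ q+\frac14p)$ fixes $(4,4,5)$ and has characteristic polynomial $(\lambda-1)(\lambda^2+\frac54\lambda+1)$. Its two nonreal eigenvalues have modulus one. They are not roots of unity, because their sum $-5/4$ is not an algebraic integer.

Start close to $(4,4,5)$ but off its line. The iterates then stay close to $(4,4,5)$ and are all distinct. Using the symmetry $O$, we can continue the chain $x^0,x^1,\dots$ forever, and the points $x^0,x^{24},x^{48},\dots$ are distinct.

Suppose that one program gave $\overline f$. Assign a piece to each of these regular pairs, as in Step 1 of the proof of Theorem 3.1. By (5), $v$ takes the same value at all the costs along the chain. By (6), pairs assigned the same piece have the same point. So the chain would contain only finitely many points, a contradiction. $\square$

Theorem 3.1 counts the programs in a list from which the answer is selected. It is not a bound on running time. It also does not cover expressions that add or subtract optimal values, and indeed problem (4) can be solved block by block.

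We have not tried to optimize the constants $30$ and $1.002$, and the best base of the exponential in Corollary 4.1 remains open. We also do not know whether, for interval matrices with only positive definite members, $2^k$ programs suffice when their sizes may depend on the data.
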